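# Volumes of Internal Representations: Exact Results for Parity and Committee Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove formulas for the distribution of the volumes into which internal representations divide the weight space of tree-like networks storing random Gaussian patterns. For the parity machine, the replica symmetric expression of Monasson and Zecchina is exact at a *finite* number $K$ of hidden units, under an explicit scalar condition. For large $K$ this condition holds until the entropy of the volumes is down to $O(1/\log K)$, and beyond that point the distribution freezes. For the committee machine we show, without any Ansatz, that as $K\to\infty$ the distribution is that of unconstrained perceptrons shifted by the true Gardner entropy. In both machines the entropies of all representations and of the dominant ones differ in the limit by about $0.83$.

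---

A multilayer network can store one training set through many different activities of its hidden units. Each such internal representation occupies a convex piece of weight space, and Gardner's volume [2] is the sum of these pieces. Building on [3], Monasson and Zecchina [1,4] computed the distribution of their sizes by replicas for the parity and committee machines. They argued that the replica symmetric (RS) result becomes exact as $K\to\infty$, and that the entropies $\mathcal N_D$ of the dominant representations and $\mathcal N_R$ of all representations then vanish at the same load, to leading order. Engel and Weigt [5] applied the method to the perceptron. Rigorous work has dealt with coarser quantities, such as upper bounds on the capacity [6,7] and the total volume or free energy of one perceptron [8–10]. We know of no proof of the size distribution for either machine.

In this letter we give one. For the parity machine we remove both the replica assumption and the limit $K\to\infty$, and we describe the phase in which the RS formula fails. For the committee machine we express the whole distribution through Gardner's volume alone. We state the results first, then prove them for the parity machine, and finally turn to the committee machine.

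The network has $K$ perceptrons with $n=N/K$ weights each, reading disjoint inputs. There are $P=\lfloor\alpha N\rfloor$ patterns, and we put $a=\alpha K$. The inputs $\xi_\ell^\mu\in\mathbb R^n$ are independent standard Gaussian vectors (they are binary in [1]), and the outputs $\sigma^\mu$ are independent fair signs. A vector $\tau_\ell\in\{\pm1\}^P$ defines a *cell* $\{w:\tau^\mu_\ell\,\xi^\mu_\ell\cdot w>0\ \forall\mu\}$ of normalized solid angle $V_\ell$. The internal representation $\mathcal T=(\tau_1,\dots,\tau_K)$ has volume $V_{\mathcal T}=\prod_\ell V_\ell$. It is *admissible* if $V_{\mathcal T}>0$ and the decoder returns $\sigma^\mu$ for every $\mu$. The decoder is $\prod_\ell\tau_\ell^\mu$ for the parity machine, and $\mathrm{sign}\sum_\ell\tau_\ell^\mu$ with $K$ odd for the committee machine. For $r\ge0$ let

$$Z(r)=\sum_{\mathcal T\text{ admissible}}V_{\mathcal T}^{\,r},\qquad F(r)=\frac1N\log Z(r),\qquad \mathcal N(r)=F(r)-rF'(r).$$

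Then $F=-rg(r)$ in the notation of [1], and $V_G=Z(1)$. The function $\mathcal N(r)$ is the entropy per weight of the distribution proportional to $V_{\mathcal T}^r$, so $\mathcal N_D=\mathcal N(1)$ and $\mathcal N_R=\mathcal N(0)$. "With high probability" (w.h.p.) refers to $N\to\infty$ at fixed $K$.

Let $\varphi,\Phi$ be the Gaussian density and distribution function, $M=\varphi/\Phi$, and $z$ a standard Gaussian. For $r>0$, let $\mathbb E_t$ average over $u$ with density proportional to $\Phi(u)^re^{-u^2/2t}$, and set

$$G(t)=\tfrac12\log(1+rt)-\tfrac r2\log(1+t),\qquad \Omega(t)=2\,\mathbb E\,\Phi(\sqrt t z)^r,\qquad U(t)=(r+\tfrac1t)\,\mathbb E_tM^2 .$$

By Lemma 1 below, $aU(t)=1$ has a unique solution $t_*$. Define $q_*=t_*/(1+t_*)$ and

$$\psi(r)=G(t_*)+a\log\Omega(t_*),\qquad \mathcal N_{RS}(r)=\psi(r)-r\psi'(r)-\alpha\log2 .\tag{1}$$

The expression $\psi-\alpha\log 2$ is the RS value of $F$ found in [1] for the parity machine. For $a>2$ we also put $\psi(0)=a\log a-(a-1)\log(a-1)$ and $\mathcal N_{RS}(0)=\psi(0)-\alpha\log2$.

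The validity of (1) is governed by one more function. Let $\tau$ be a fair sign and, given $\tau$, let $y$ have density proportional to $\Phi(\tau\sqrt{t_*}\,y)^r\varphi(y)$. For $\rho\in[0,1]$ put $v=\sqrt\rho\,y+\sqrt{1-\rho}\,z$, with $z$ independent. Let $d(\rho)$ be the relative entropy of $v$ with respect to $z$, and let $b_i(\rho)=\mathbb E[\mathbb E(\tau|v)^{2i}]$. With

$$c_i=\frac1{2i(2i-1)},\qquad \kappa=\frac{rt_*}{1+rt_*},\qquad S(x)=-\tfrac12\log(1-x)-\tfrac x2,$$

define

$$\Delta(\rho)=a\,d(\rho)+\alpha\sum_{i\ge1}c_i\,b_i(\rho)^K-S(\kappa\rho).\tag{2}$$

**Theorem 1 (parity machine, any $K\ge2$).** *Let $\alpha,r>0$. If $\Delta\le0$ on $[0,1]$, then $F(r)\to\psi(r)-\alpha\log2$ in probability. If the condition holds in a neighbourhood of $r$, then also $\mathcal N(r)\to\mathcal N_{RS}(r)$.*

In the second case, convexity shows that the representations with $N^{-1}\log V_{\mathcal T}\simeq\psi'(r)$ number $e^{N\mathcal N_{RS}(r)+o(N)}$. At $r=1$ the function $\Delta$ compares the saddle points that compete in the replica calculations [11].

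**Theorem 2 (parity machine, all large $K$).** *For every $R\ge1$ there is a constant $C$ such that the following holds when $K\ge C$, $\alpha K\ge C$ and $0\le r\le R$.*

*(i) If $\mathcal N_{RS}(r)\ge C/\log K$, then $F(r)\to\psi(r)-\alpha\log2$ and $\mathcal N(r)\to\mathcal N_{RS}(r)$ in probability.*

*(ii) If $\mathcal N_{RS}(r_c)=C/\log K$ for some $0<r_c\le r$, then w.h.p., up to errors vanishing as $N\to\infty$,*

$$\mathcal N(r)\le\frac C{\log K},\qquad 0\le\frac{F(r)}r-\psi'(r_c)\le\frac C{r_c\log K}.$$

Part (i) has no error term in $K$. It holds far beyond the load $3.27/K$ at which [1] reports an instability for $r=0$. Part (ii) describes a frozen phase, in which the typical size stays near $\psi'(r_c)$ as $r$ grows. When $\mathcal N_{RS}(0)<0$, counting [6] shows that w.h.p. no representation is admissible.

**Theorem 3 (committee machine).** *Fix $\alpha,B,\varepsilon>0$ and $r\ge0$. For all sufficiently large odd $K$, w.h.p.*

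$$\Big|\max\{F(r)-\psi(r),-B\}-\max\{N^{-1}\log V_G,-B\}\Big|\le\varepsilon .$$

*Moreover, w.h.p., whenever $V_G\ge e^{-BN}$ one has, within $\varepsilon$,*

$$\mathcal N_R=\log(e\,\alpha K)+\frac{\log V_G}N,\qquad \mathcal N_D=\log(\sqrt e\,\Lambda\,\alpha K)+\frac{\log V_G}N,\tag{3}$$

*where $\Lambda=\sqrt{2/\pi}\int\varphi^2/\Phi\simeq0.7206$. There is $\alpha_0>0$ such that $V_G\ge e^{-N}$ w.h.p. for all $\alpha\le\alpha_0$ and all large odd $K$.*

The formula $\mathcal N_D\simeq\log K-\pi^2\alpha^2/256$ of [1,4] comes from inserting the RS value of $V_G$ into a relation of this type. Theorem 3 shows that the relation holds with the true $V_G$, however replica symmetry is broken. By Theorem 2(i) and (15) below, (3) also holds for the parity machine at fixed $\alpha$, where $N^{-1}\log V_G\to-\alpha\log2$. So in both machines $\mathcal N_R-\mathcal N_D\to\frac12-\log\Lambda\simeq0.83$. For the parity machine, the loads at which the two entropies fall to zero, in the sense of Theorem 2, differ in the limit by $(\frac12-\log\Lambda)/\log2\simeq1.19$.

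The proofs borrow the cavity comparison of Aizenman, Sims and Starr [12], the idea of locating condensation through a planted model [13], stochastic localization [14], and Talagrand's way of adding one constraint at a time [9]. We use the following standard facts.

* **(F1)** $P\ge n$ generic central hyperplanes of $\mathbb R^n$ make $2\sum_{i<n}\binom{P-1}i\le(eP/n)^n$ cells [15].
* **(F2)** A standard Gaussian conditioned on a convex set satisfies $\mathrm{Var}f\le\mathbb E|\nabla f|^2$ [16].
* **(F3)** If log-concave densities $f_n$ on $\mathbb R^k$ converge weakly to a Gaussian density $f$, then $\sup_x e^{|x|}|f_n(x)-f(x)|\to0$ [17].
* **(F4)** If $L$ unit vectors $w_i$ are pairwise $\theta$ apart and $x$ is standard Gaussian, then $\mathbb P(\max_i x\cdot w_i\le0)\le L^{-c\theta^2}$. If $L\le e^K$ vectors of $\{\pm1\}^K$ pairwise differ in at least $\theta K$ places and $x$ is uniform on $\{\pm1\}^K$, this probability is at most $L^{-c(\theta)}$. These are the Gaussian and Bernoulli Sudakov minorations combined with concentration [18].
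* **(F5)** A martingale with increments bounded by $b$ deviates by $s$, while its predictable variance is at most $\mathsf v$, with probability at most $2(e\mathsf v/bs)^{s/b}$ [19].
* **(F6)** If $P\ge n$ and $P\omega\ge8\pi$, the probability that some cell has angular diameter above $\omega$ is at most $2(2eP/n)^{2n}2^{-P\omega/2\pi}$. This is the $\epsilon$-net theorem [20].

A spherical cap of angular radius $\theta<\pi/2$ has measure at most $\frac12\sin^{n-1}\theta$, and this is sharp up to a factor $e^{o(n)}$. We begin with the saddle point and with the geometry of one cell.

**Lemma 1.** *$U$ decreases from $\infty$ to $0$ with $U'<0$, and $G+a\log\Omega$ is stationary at $t_*$.*

*Proof.* Put $q=t/(1+t)$. Since $M'=-M(u+M)$, integration by parts gives

$$\mathbb E_t[uM]=(r-1)q\,\mathbb E_tM^2,\qquad \mathbb E_tu^2=t+rt\,\mathbb E_t[uM].\tag{4}$$

As $(\log\Omega)'=r\,\mathbb E_t[uM]/2t$, we get $(G+a\log\Omega)'=\frac{r(1-r)t}{2(1+t)(1+rt)}(1-aU)$.

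Now put $s=\sqrt{r+1/t}$ and $Q=sM(z/s)$, so that $U=\mathbb EQ^{2-r}/\mathbb EQ^{-r}$. We have $\partial\log Q/\partial\log s=\chi(z/s)$ with $\chi(u)=1+u^2+uM(u)$. This is the second moment of $N(u,1)$ conditioned to be positive, so $\chi$ is positive and increasing. Let $\mathbb E_t'$ be $\mathbb E_t$ reweighted by the decreasing function $M^2$. Then

$$\frac{d\log U}{d\log s}=2\,\mathbb E'_t\chi+r(\mathbb E_t\chi-\mathbb E_t'\chi)>0 .$$

Finally $U\sim2/(\pi t)$ at $0$, and $U=O(t^{-1/2})$ at infinity. ∎

Given an open convex cone, let $w$ be a standard Gaussian vector conditioned on it. We call $m=\mathbb Ew/\sqrt n$ the *centre* of the cone, and write $q=|m|^2$, $t=q/(1-q)$ and $\Sigma=\mathrm{Cov}(w)$. By (F2), $\Sigma\preceq I$. Also $|w|^2$ has the $\chi^2_n$ law, so $\mathrm{tr}\,\Sigma=n(1-q)$.

**Lemma 2.** *Suppose the cone has solid angle $V\ge e^{-Bn}$. Let $x_1,\dots,x_k$ be independent standard Gaussian vectors, and put $u_i=x_i\cdot m/\sqrt{1-q}$.*

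*(a) $1-q\ge e^{-2B}$.*

*(b) The following hold up to errors that vanish in probability as $n\to\infty$, uniformly in the cone. Cutting by $x_i\cdot w>0$, $i\le k$, multiplies $V$ by $\prod_i\Phi(u_i)$. Slicing by $x_i\cdot w=0$, $i\le k$, multiplies it by $\prod_i(1-q)^{-1/2}e^{-u_i^2/2}$, the angle being measured within the slice. Neither operation moves the centre. After the cut, $x_1\cdot w/\sqrt n$ has variance $(1-q)[1-M(u_1)(u_1+M(u_1))]$.*

*(c) The fraction $p$ of the cone on which $x_1\cdot w>0$ satisfies $\mathbb P(p\le e^{-s})\le C\exp(-ce^{-2B}s)$ for $s\le n/4$ and large $n$, with absolute constants.*

*Proof.* (a) The relative entropy of $w$ with respect to the standard Gaussian is $-\log V$. Gaussians maximize entropy at given total variance, so $-\log V\ge-\frac n2\log(1-q)$.

(b) Let $\zeta=w/\sqrt n-m$, and let $\zeta'$ be an independent copy. Since $\Sigma\preceq I$, both $|\zeta|^2-(1-q)$ and $\zeta\cdot\zeta'$ are $O(n^{-1/2})$ in $L^2$. Add one more Gaussian vector $x_0$. For $\omega\in\mathbb R^{k+1}$, expanding the square gives, as in [21],

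$$\mathbb E_x\Big|\mathbb E_w e^{\mathrm i\sum_i\omega_ix_i\cdot\zeta}-e^{-(1-q)|\omega|^2/2}\Big|^2\to0 .\tag{5}$$

So the law of $(x_i\cdot\zeta)_{i=0}^k$ approaches $N(0,(1-q)I)$ in probability. This law is log-concave, so by (F3) the densities converge, with exponential tails. That gives the volume and the variance of the cut.

The volume ratio of the slice is the density of $(x_i\cdot w/\sqrt n)_{i=1}^k$ at $0$, divided by the same density for an unconditioned $w$. The latter tends to $(2\pi)^{-k/2}$, which gives the stated factor.

The mean of $x_0\cdot\zeta$ on the cut or the slice also tends to $0$. Given $x_1,\dots,x_k$, this mean is a centred Gaussian whose standard deviation is the displacement of the centre.

(c) Draw $L\le e^{n/4}$ independent unit vectors from the cone, and let $\theta=e^{-B-1}$. They are pairwise $\theta$ apart, except with probability $L^2\theta^{n-1}e^{Bn}\le1/L$. By (F4), $\mathbb E(1-p)^L\le2L^{-c\theta^2}$. Take $L=\lfloor e^s/2\rfloor$. ∎

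**Lemma 3.** *Fix $K$ and $\alpha,r,B,\varepsilon>0$. For either machine, $Y=\max\{\log Z(r),-BN\}$ satisfies $\mathbb P(|Y-\mathbb EY|\ge\varepsilon N)\le2e^{-cN}$ for large $N$. This remains true if a wrong output is given a weight in $[0,1]$, depending on the hidden outputs for that pattern, instead of $0$.*

*Proof.* Let $Z^\mu$ and $Y^\mu$ be computed without pattern $\mu$. Always $Y-Y^\mu\le K\log2$ and $Y^\mu-Y\le CN$. If $Z^\mu\le e^{-BN}$, then $Y\ge Y^\mu$.

Otherwise, at least half of $Z^\mu$ comes from volumes above $e^{-B'n}$ for a constant $B'$, since there are at most $2^{KP}$ terms. Fix hidden outputs that decode to $\sigma^\mu$. Lemma 2(c) and Markov's inequality give $Z\ge\frac14e^{-Krs}Z^\mu$, except with conditional probability $Ce^{-cs}$, for $s\le n/4$.

Hence $|Y-Y^\mu|$ has a bounded exponential moment given the other patterns. The same then holds for the Doob martingale differences of $Y$, and Bernstein's inequality applies. ∎

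We now study the parity machine through the moment of order $1+\delta$ of $Z$, with $0\le\delta\le1$. Until the end of the proof of Theorem 1, constants may depend on $K,\alpha,r$.

Let $\mathbf m=(m_1,\dots,m_K)\in\mathbb R^N$ list the centres of the cells of $\mathcal T$, and let $\mathbf X_h$ be an independent Brownian motion in $\mathbb R^N$. For $0\le h\le h_0$ put

$$Z_h=\sum_{\mathcal T\text{ admissible}}V_{\mathcal T}^r\,e^{\mathbf m\cdot\mathbf X_h-h|\mathbf m|^2/2},\qquad A(n,P)=\mathbb EZ_h^{1+\delta}.$$

Write $\langle\cdot\rangle$ for the Gibbs average over $\mathcal T$, and $\mathbb E_\delta$ for the disorder average reweighted by $Z_h^{1+\delta}$. Given the patterns, the exponential factor has positive and negative moments bounded uniformly in $n$. Therefore events that are negligible at $h=0$ stay negligible. By Lemma 2(b), a cut or a slice multiplies this factor by $1+o(1)$.

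At $h=0$, representations with some $V_\ell<e^{-Bn}$ contribute at most $4^{KP}e^{-rBn}$ to $A$, whereas $A\ge(\mathbb EZ)^{1+\delta}\ge e^{-Cn}$. For a large constant $B$ they are negligible. So Lemma 2 applies to all relevant cells.

Let $\bar{\mathbf m}$ and $\Xi$ be the Gibbs mean and covariance of $\mathbf m$. Then $dZ_h=Z_h\,\bar{\mathbf m}\cdot d\mathbf X$ and $d\bar{\mathbf m}=\Xi(d\mathbf X-\bar{\mathbf m}\,dh)$. By Itô's formula, $A$ increases with $h$, and

$$\partial_h\mathbb E_\delta|\bar{\mathbf m}|^2=\mathbb E_\delta\big[\mathrm{tr}\,\Xi^2+2\delta\,\bar{\mathbf m}\cdot\Xi\bar{\mathbf m}\big]+\tfrac{\delta(1+\delta)}2\mathrm{Var}_\delta|\bar{\mathbf m}|^2 .$$

All terms on the right are nonnegative, and $|\bar{\mathbf m}|^2\le K$. Hence

$$\int_0^{h_0}\mathbb E_\delta\,\mathrm{tr}\,\Xi^2\,dh\le K.\tag{6}$$

**Lemma 4.** *If $P/n\to a$, then $\mathbb E_\delta\langle(q_\ell-q_*)^2\rangle\le C\delta^2+o(1)$, uniformly in $h\le h_0$. The constant $C$ does not depend on $h_0$.*

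*Proof.* Fix the unit and drop the index $\ell$. Let $D_{ij}$ be the derivative at $\epsilon=0$ when $\xi^\mu_j$ is replaced by $\xi^\mu_j+\epsilon\xi^\mu_i$ for all $\mu$. This is a linear change of variables in weight space, so it preserves admissibility. For averages in any cell,

$$D_{ij}\log V=\mathbb E w_iw_j-\delta_{ij},\qquad D_{ij}\mathbb Ef(w)=\mathrm{Cov}(f,w_iw_j)-\mathbb E[w_j\partial_if].$$

Let $\Sigma$ be the covariance of the cell of $\mathcal T$, and put $\mathsf D=\sum_{ij}\Sigma_{ij}D_{ij}$. For any cell of the same unit, with angle $V'$ and centre $m'$, (F2) and $\Sigma\preceq I$ give $|\mathsf D\log V'|\le n$ and $|\mathsf Dm'|\le3$. With $\tilde w=w-\mathbb Ew$, (F2) also gives

$$\sum_{ij}D_{ij}\Sigma_{ij}=\mathbb E(\tilde w\cdot w)^2-\mathrm{tr}(\Sigma\,\mathbb Eww^T)-(n+1)\mathrm{tr}\,\Sigma=-n^2q(1-q)+O(n).$$

Gaussian integration by parts reads $\mathbb E[D_{ij}f]=\mathbb E[f\sum_\mu(\xi_i^\mu\xi_j^\mu-\delta_{ij})]$. Apply it to $(q-q_*)\Sigma_{ij}Z_h^\delta$ times the weight of $\mathcal T$ in $Z_h$, and sum over $i,j,\mathcal T$. At fixed $\mathbf X_h$ these functions and their derivatives are bounded. The derivatives of $q$ and of the weights contribute $O(n)$ in relative terms. Dividing by $n^2$ and using the symmetry between patterns, we obtain

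$$\mathbb E_\delta\langle O\rangle=o(1),\qquad O=(q-q_*)\Big[\frac an\,\xi^P\cdot\Sigma\,\xi^P-(1-q)(a-q)\Big].\tag{7}$$

Now express (7) in the system without the last pattern. Adding that pattern splits each $\mathcal T$ into pieces of relative weights $\pi_\tau$, where $\tau\in\{\pm1\}^K$ runs over the correct hidden outputs. Put $W=\langle\sum_\tau\pi_\tau\rangle\le2^K+o(1)$. Then (7) says $\mathbb E_\delta[W^\delta\langle\sum_\tau\pi_\tau O\rangle]=o(1)$.

Let $E=\mathbb E_\delta\langle(q-q_*)^2\rangle$ in this smaller system. We have $x(x^\delta-1)^2\le C\delta^2$ on bounded intervals. So by Cauchy–Schwarz, replacing $W^\delta$ by $1$ costs at most $C\delta\sqrt E+o(1)$.

By (4), $a\,\mathbb E_t[M(u+M)]=qaU(t)$. Lemma 2(b) therefore evaluates what remains, up to $o(1)$, as

$$\tfrac12\,\mathbb E_\delta\Big\langle(q-q_*)(1-q)\,q\,(1-aU(t))\prod_{\ell'}\Omega(t_{\ell'})\Big\rangle .$$

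The bound $\xi^P\cdot\Sigma\xi^P\le|\xi^P|^2$ supplies the uniform integrability needed here. The function $q(1-aU)$ is negative at $q=0$, and by Lemma 1 its only zero is a simple one at $q_*$. With Lemma 2(a), the last display is thus at least $cE-o(1)$. Hence $cE\le C\delta\sqrt E+o(1)$. ∎

*Proof of Theorem 1.* First take $\delta=h=0$. By Lemmas 2 and 4, one more pattern multiplies $\mathbb EZ$ by $\frac12\Omega(t_*)^K+o(1)$, where $t_*$ belongs to the current value of $P/n$. These factors are bounded above and below. Lemma 1 gives $\partial_a\psi=\log\Omega(t_*)$, and $\psi\to0$ as $a\to0$. Summing over the patterns,

$$\frac1N\log\mathbb EZ(r)\to\psi(r)-\alpha\log2,\qquad \frac1n\log\mathbb E\sum_{\text{cells of unit }\ell}V_\ell^r\to\psi(r).\tag{8}$$

The second limit follows from the first by averaging over the outputs. In particular $\psi$ is convex and nonincreasing. Markov's inequality gives the upper bound in the theorem.

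For the lower bound, fix an integer $k$. Put $P_n=\lfloor an\rfloor$ and $j=P_n-P_{n-k}$, so that $|j-ak|\le1$. Start from the system $(n,P_{n-k})$. Adding $j$ patterns produces the system $(n,P_n)$. Slicing each unit by $k$ independent random hyperplanes produces a copy of $(n-k,P_{n-k})$. Write $\Omega_*=\Omega(t_*)$ and $G_*=G(t_*)$. Lemma 2(b) gives

$$\frac{A(n,P_n)}{A(n-k,P_{n-k})}\le\Big[\big(\tfrac12\Omega_*^K\big)^je^{kKG_*}\Big]^{1+\delta}\,\frac{\mathbb E_\delta W^{1+\delta}+o(1)}{\mathbb E_\delta D^{1+\delta}-o(1)},\tag{9}$$

where

$$W=\Big\langle\prod_{i\le j}2\sum_{\prod_\ell\tau_\ell=\sigma^i}\prod_\ell\frac{\Phi(\tau_\ell u_{i\ell})^r}{\Omega_*}\Big\rangle,\qquad D=\Big\langle\prod_{i\le k}\prod_\ell \frac{e^{G_*-ru_{i\ell}^2/2}}{(1-q_\ell)^{r/2}}\Big\rangle .$$

The brackets are restricted to cells with $V_\ell\ge e^{-Bn}$, so $W$ and $D$ are bounded in terms of $k$. For the slices only a lower bound is needed, so discarding terms and truncating is legitimate.

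Averaging over the fresh vectors and outputs turns $W$ into $\langle\prod_\ell(\Omega(t_\ell)/\Omega_*)^j\rangle$, and $D$ into $\langle\prod_\ell e^{k(G_*-G(t_\ell))}\rangle$. Expand these around $t_*$. Stationarity gives $j(\log\Omega)'+kG'=(j-ak)(\log\Omega)'$ at $t_*$. By Lemma 4, the logarithm of the last fraction in (9) is then at most

$$\delta\big(C+\mathbb E_\delta[W\log W-D\log D]\big)+C_k\delta^2+o(1),\tag{10}$$

with $C$ independent of $k$ and $h_0$.

Next let $h$ be uniform on $[0,h_0]$, and take the limits $n\to\infty$, $\delta\to0$, $h_0\to\infty$ in this order. Then $q_\ell\to q_*$ by Lemma 4, and $\mathrm{tr}\,\Xi^2\to0$ by (6). Repeat the computation (5) with $\zeta=m_\ell-\bar m_\ell$. It shows that under the Gibbs measure the variables $x_{i\ell}\cdot m_\ell$ become independent Gaussians, with means $x_{i\ell}\cdot\bar m_\ell$ and variances $q_*(1-\rho_\ell)$, where $\rho_\ell=\min(1,|\bar m_\ell|^2/q_*)$.

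Consequently $W$ becomes a product of $j$ independent likelihood ratios. Each is the density of $(v_1,\dots,v_K,\prod_\ell\tau_\ell)$ with respect to $K$ standard Gaussians and a fair sign. Here the pairs $(\tau_\ell,v_\ell)$ are independent and distributed as in (2), with parameters $\rho_\ell$. A sign of mean $b$ has relative entropy $\sum_ic_ib^{2i}$. So each factor has relative entropy

$$\Psi=\sum_\ell d(\rho_\ell)+\sum_ic_i\prod_\ell b_i(\rho_\ell).$$

Likewise $D$ becomes a product of densities of $N(0,1-\kappa\rho_\ell)$ with respect to $N(0,1)$, each of relative entropy $S(\kappa\rho_\ell)$.

Since $\prod_\ell b_i(\rho_\ell)\le K^{-1}\sum_\ell b_i(\rho_\ell)^K$, the expectation in (10) is asymptotically that of

$$j\Psi-k\sum_\ell S(\kappa\rho_\ell)\le C+k\sum_\ell\Delta(\rho_\ell)\le C .$$

Sum the logarithm of (9) along $n,n-k,\dots$, average over $h$, and use that $A$ increases with $h$. Letting $k\to\infty$ last, we find

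$$\limsup_N\frac1N\log\mathbb EZ^{1+\delta}\le(1+\delta)(\psi-\alpha\log2)+o(\delta)\qquad(\delta\to0).$$

Hölder's inequality gives

$$\mathbb P\big(Z\ge\tfrac12\mathbb EZ\big)\ge\Big[\big(\tfrac12\mathbb EZ\big)^{1+\delta}\big/\,\mathbb EZ^{1+\delta}\Big]^{1/\delta}.$$

So this probability is $e^{-o(N)}$. Lemma 3 then forces $\log Z\ge\log\mathbb EZ-o(N)$ w.h.p. The statement about $\mathcal N$ follows because $F$ is convex and $\psi$ is differentiable. ∎

*Proof of Theorem 2.* We show that $\Delta\le0$ whenever $\mathcal N_{RS}(r)\ge C/(2\log K)$ and $0<r\le R+1$. Constants now depend only on $R$. Put

$$\beta=rt_*,\qquad f(y)=\Phi(\sqrt{t_*}\,y)^r,\qquad \theta=\sqrt{1-\kappa\rho}\ \ge(1+\beta)^{-1/2}.$$

*Estimates at large $a$.* Gaussian tail bounds give

$$|f(y)-\mathbf 1_{y>0}|\le Ce^{-c\beta y^2},\qquad f(y)\ge ce^{-\beta y^2}.\tag{11}$$

Recall that $|u|\le M(u)\le1+|u|$ for $u\le0$, and $M\le2\varphi$ for $u\ge0$. Hence $rM(\sqrt{t_*}y)^2f(y)$ lies between $c\beta y^2e^{-\beta y^2}\mathbf 1_{y<0}$ and $Ce^{-c\beta y^2}$. The saddle-point equation $\kappa=ar\,\mathbb E_{t_*}M^2$ then gives

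$$c\min(\beta,\beta^{-1/2})\le\kappa/a\le C\beta^{-1/2}.$$

As $\kappa\le\beta$, a large $a$ forces $\beta\ge1$ and $\sqrt\beta\asymp a$. We claim that

$$d\le\frac{C\rho^2}{a^2\theta},\qquad b_1\le\min(C\rho,\,1-c\theta),\qquad 1-b_i\le C\,i^{1/4}\theta .\tag{12}$$

Let $\epsilon(y)=f(y)+f(-y)-1$. The $\chi^2$ divergence bounds $d$ by $C\,\mathrm{Cov}(\epsilon(z),\epsilon(z'))$, where $z,z'$ are standard Gaussians of correlation $\rho$. By (11) this is at most $C/(\beta\theta)$. Since $\epsilon$ is even, the covariance is a power series in $\rho^2$ with nonnegative coefficients and no constant term. This supplies the factor $\rho^2$.

Next let $f_\rho(v)=\mathbb Ef(\sqrt\rho\,v+\sqrt{1-\rho}\,z)$. Then

$$\mathbb E(\tau|v)=\frac{f_\rho(v)-f_\rho(-v)}{f_\rho(v)+f_\rho(-v)},$$

and the denominator is bounded above and below. The numerator has squared Gaussian norm at most $C\rho$, so $b_1\le C\rho$. Moreover $1-\mathbb E(\tau|v)^2\asymp f_\rho(-|v|)$. By (11) this is at most $Ce^{-c\rho v^2/\theta^2}$, and at least $c$ when $|v|\le\theta$. Together with $1-x^i\le(i(1-x))^{1/4}$, this proves (12).

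*A monotonicity property.* Let $\mathcal E(\rho)=d+\sum_ic_ib_i$. This is the relative entropy of $v$ given $\tau=1$. We claim that $a\mathcal E(\rho)-S(\kappa\rho)$ is nondecreasing.

Put $L=\log f_\rho$ and $I=\mathbb E[L'(v)^2]$, all averages being conditional on $\tau=1$. The entropy and Fisher information identities of the Ornstein–Uhlenbeck flow [22] read

$$2\rho\,\mathcal E'=I,\qquad \rho I'=I+\mathbb E[(L'')^2].$$

The function $f$ is log-concave, and $f(y)e^{\beta y^2/2}$ is log-convex. Gaussian smoothing therefore gives $-\gamma\le L''\le0$, with $\gamma=\kappa\rho/(1-\kappa\rho)$. Integration by parts and (4) give

$$-\mathbb EL''=I+\rho(1-\mathbb Ey^2)=I+\rho(1-r)q_*\kappa/a\le I+\rho\kappa/a .$$

Hence $\rho I'\le(1+\gamma)I+I_0$, where $I_0=\gamma\rho\kappa/a$. The function $I_0$ satisfies this relation with equality, and the saddle-point equation says $I(1)=I_0(1)$. Integrating backwards from $\rho=1$ yields $I\ge I_0$. Since $aI_0/2\rho$ is the derivative of $S(\kappa\rho)$, the claim follows.

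*Two bounds on $\Delta$.* Differentiating (1) in $r$ gives

$$\mathcal N_{RS}=S(\kappa)+a(\log2-\mathcal E(1))-\alpha\log2=\log a-\alpha\log2+O(1).\tag{13}$$

The last step uses (12) and $\sum_ic_i=\log2$. In particular $\alpha\le C\log K$. Monotonicity, (13) and (12) give

$$\Delta\le-\mathcal N_{RS}+\alpha\sum_ic_i\big[b_i^K-1+K(1-b_i)\big]\le-\mathcal N_{RS}+C\,\frac{(a\theta)^2}\alpha ,\tag{14a}$$

because the bracket is at most $K^2(1-b_i)^2/2$. Using (12) directly, we also have

$$\Delta\le C+\log\theta+\alpha e^{-cK\theta}\log2 .\tag{14b}$$

*Conclusion.* Fix a small constant $\theta_0$. If $\theta\ge\theta_0$, then (12) and $S(x)\ge x^2/4$ give

$$\Delta\le\rho^2\Big[\frac C{a\theta_0}+C\alpha(1-c\theta_0)^{K-2}-\frac1{16}\Big]\le0 .$$

If $K^{-2/3}\le\theta\le\theta_0$, then (14b) is negative. It is also negative if $\theta\le K^{-2/3}$ and $\alpha\log2\le\frac12\log K$.

There remains the case $\theta\le K^{-2/3}$ with $\alpha\asymp\log K$. Put $x=a\theta$. For $x\ge\alpha^2$, (14b) is at most $C-\frac23\log K$. For $x\le\alpha^2$, (13) and (14b) give $\Delta\le C+\log x-c\min(x,\alpha)$, which is negative once $x$ exceeds a constant $x_0$. For $x\le x_0$, use (14a) and the hypothesis on $\mathcal N_{RS}$. Theorem 1 now gives (i) for $r>0$.

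For $r=0$, (F1) gives $\psi(r)\le\psi(0)$ and the upper bound on $F(0)$. Let $r\to0$ along a sequence on which $\sqrt{1+\beta}\to x$. Then $\psi(r)\to\log x+a\log(1+1/x)$, whose minimum over $x$ is $\psi(0)$. So $\psi$ is continuous at $0$, and $\mathcal N_{RS}(r)\ge\psi(r)-\alpha\log 2$ satisfies our hypothesis for small $r$. The inequality $Z(0)\ge Z(r)$ completes (i).

For (ii), both $\mathcal N(r)$ and $F(r)/r$ are nonincreasing, while $F(r)/r\ge F'(r_c)$ for $r\ge r_c$. Apply (i) at $r_c$. ∎

At fixed $r>0$ and $a\to\infty$, the saddle-point equation gives $\sqrt{t_*}\sim a\Lambda_r$, where $\Lambda_r=r\sqrt{2/\pi}\int\Phi^{r-2}\varphi^2$. Since $\int(\Phi^r-\Phi)=r(1-r)\int\Phi^{r-2}\varphi^2$, we also have $a(\Omega_*-1)\to1-r$. Therefore

$$\psi(r)=(1-r)\log(ea\Lambda_r)+\tfrac12\log r+o(1).\tag{15}$$

Here $\Lambda_1=\Lambda$, and $\sqrt r\Lambda_r\to1$ as $r\to0$. By convexity, (15) may be differentiated in $r$.

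We turn to the committee machine. Here the sizes of the cells depend on angular scales near $1/K$, whereas the output depends on much larger scales. The proof separates the two.

*Proof of Theorem 3.* Constants may depend on $\alpha,r,B$, but not on $K$. Take $r>0$ first. Let $\lambda=\otimes_\ell\lambda_\ell$ be the uniform measure on the product of the unit spheres. Let $\nu=\otimes_\ell\nu_\ell$, where $\nu_\ell$ has density $e^{-n\psi(r)}V_\ell(w)^{r-1}$ and $V_\ell(w)$ is the angle of the cell containing $w$. The set of solutions has $\lambda$-measure $V_G$ and $\nu$-measure $e^{-N\psi}Z(r)$.

Choose $p>1$ with $1+p(r-1)>0$. By (8) and (15), $\mathbb E\int(d\nu_\ell/d\lambda_\ell)^p\,d\lambda_\ell\le e^{Cn}$, because the terms in $\log a$ cancel. By Markov's and Hölder's inequalities, with probability at least $1-e^{-Ln}$,

$$\nu_\ell(E)\le e^{(C+L)n}\lambda_\ell(E)^c\quad\text{for all sets }E.\tag{16}$$

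The same holds for $\nu$ and $\lambda$ with $N$ in place of $n$, and also with one pattern removed.

Moreover, $\nu_\ell$ has total mass $e^{o(n)}$ w.h.p. The upper bound is (8). For the lower bound, the average of the parity partition function over the outputs is $2^{-P}\prod_\ell\sum V_\ell^r$. Theorem 2(i) and Markov's inequality bound this product from below, and hence each factor.

*Step 1: equidistribution.* Fix small $\theta,\epsilon>0$. We claim that for large $K$, w.h.p., every cap of radius $\theta$ satisfies

$$e^{-C\epsilon n}\le\nu_\ell(\mathrm{cap})/\lambda_\ell(\mathrm{cap})\le e^{C\epsilon n}.\tag{17}$$

For the cap centred at $v$, let

$$Y_v=\log\Big[e^{-n\psi}\sum_{\text{cells}}\lambda_\ell(\text{cell}\cap\mathrm{cap})^r\Big].$$

Let $\hat Y_v$ be $Y_v$ clipped to $[-L_0n,L_0n]$, with $L_0=2-\log\theta$. Adding a pattern $x$ changes $Y_v$ by $\log\langle p^r+(1-p)^r\rangle$, where $p$ is the fraction of a piece on which $x\cdot w>0$. This change is bounded.

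Fix any $L$ and take $a$ large. By (F6), except with probability $2e^{-Ln}$, the other patterns satisfy (16) and make cells of diameter at most $a^{-0.9}$. Mark a point $w_0$ in each piece. Unless the clipping annuls the change, (16) shows that the marks of two independently drawn pieces make an angle in $[a^{-0.1},\pi-a^{-0.1}]$, except with probability $e^{-n}$.

Given $|x\cdot w_0|>a^{-0.8}$, the mean of $\min(p,1-p)$ is at most $e^{-ca^{0.2}}$. For two such marks, both satisfy $|x\cdot w_0|\le a^{-0.8}$ with probability at most $Ca^{-3/2}$. So the change of $\hat Y_v$ has mean square at most $Ca^{-3/2}$.

By Markov's inequality for the exceptional events, the Doob martingale of $\hat Y_v$ thus has predictable variance at most $Cna^{-1/2}$, except with probability $e^{-Ln+o(n)}$. By (F5), $|\hat Y_v-\mathbb E\hat Y_v|\le\epsilon n$ outside probability $e^{-Ln+o(n)}$. The mean does not depend on $v$. Choosing $L$ large, this holds w.h.p. simultaneously on a net of mesh $\epsilon\theta$.

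If $v$ is the net point nearest to $v'$, the bound on the diameters gives

$$\nu_\ell\big(\mathrm{cap}(v',(1-2\epsilon)\theta)\big)\le e^{Y_v}\le\nu_\ell\big(\mathrm{cap}(v',(1+2\epsilon)\theta)\big).$$

Average over $v'$ and use the total mass of $\nu_\ell$. This shows that the clipping is inactive and that every $Y_v$ on the net equals $n\log\sin\theta+O(\epsilon n)$. Applying this with the radii $\theta/(1\pm2\epsilon)$ proves (17).

*Step 2: soft constraints.* For small $\eta>0$, let $\phi$ equal $0$ on $[0,\infty)$ and $\log\eta$ on $(-\infty,-\eta]$, and be linear in between. Put

$$\mathcal H(w)=\sum_\mu\phi\Big(\sigma^\mu K^{-1/2}\sum_\ell\mathrm{sign}(\xi_\ell^\mu\cdot w_\ell)\Big)\in[P\log\eta,\,0].$$

Let $\mathsf k$ be the symmetric kernel that moves each $w_\ell$ to a uniform point $w'_\ell$ of the cap of radius $\theta$ around it.

Fix $w$ and $w'$. For each pattern, the argument of $\phi$ changes by a sum $\zeta$ of $K$ independent symmetric terms. Each has modulus $2/\sqrt K$ with probability at most $\theta$, and is zero otherwise. So $\mathbb Ee^{|\zeta|/\sqrt\theta}\le C$ when $K\ge1/\theta$. For any $L$, a small enough $\theta$ therefore gives

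$$\mathbb P\big(|\mathcal H(w)-\mathcal H(w')|>\epsilon N\big)\le e^{-LN}.\tag{18}$$

By Markov's inequality and the Hölder bound behind (16), the exceptional pairs have $\nu\otimes\mathsf k$-measure at most $e^{CN-cLN}$ w.h.p. For large $L$ this is negligible compared with $\eta^P$. By (17), the law $\nu\mathsf k$ of $w'$ has density $e^{O(\epsilon N)}$ with respect to $\lambda$. Hence, w.h.p.,

$$\log\int e^{\mathcal H}d\nu=\log\int e^{\mathcal H}d\lambda+O(\epsilon N).\tag{19}$$

*Step 3: hard constraints.* We show that replacing one soft constraint by a hard one lowers the mean of $\max\{\log Z-N\psi,-BN\}$ by an amount that tends to $0$ with $\eta$, uniformly in large $K$. The other constraints may each be hard or soft.

The change is always $O_K(N)$, so events of probability $e^{-N}$ can be ignored. It vanishes unless the Gibbs measure of the other $P-1$ patterns is at most $e^{(B+1)N}\nu$. In that case, (16) shows that sets of $\lambda$-measure $e^{-C'N}$ have Gibbs mass at most $e^{-N}$, for a large constant $C'$. Up to such a mass, the following hold for some $c_0>0$.

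1. Two independent samples make an angle of at least $c_0$ in more than half of the units.
2. More than half of the units have $V_\ell\ge(c_0/a)^n$, and all have $V_\ell\ge e^{-C_Kn}$.
3. $\sum_\ell\omega_\ell\le C$, where $\omega_\ell$ is the mean angle between two points of the cell of unit $\ell$.

Property 1 follows from the measure of caps, and property 2 from (F1). For property 3, two points at angle $\vartheta$ share a cell with probability $(1-\vartheta/\pi)^{P-1}$. Jensen's inequality then gives

$$\mathbb E\sum_{\text{cells}}V^2e^{P\omega/2\pi}\le C\iint e^{-P\vartheta/2\pi}\,d\lambda_\ell\,d\lambda_\ell\le(C/a)^n .$$

By Cauchy–Schwarz and (F1), $\mathbb E\int e^{P\omega/4\pi}d\lambda_\ell\le C^n$. Taking the product over the units and applying Markov's inequality gives property 3.

Let $\pi_\tau$ now denote the fraction of a representation's volume on which the remaining pattern has hidden outputs $\tau$. The hard constraint multiplies $Z$ by $W_{\rm h}=\langle\sum_{\tau\text{ correct}}\pi_\tau^r\rangle$, and the soft one by $W_{\rm s}=\langle\sum_\tau e^{\phi}\pi_\tau^r\rangle$.

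For any fixed exponent $r>0$ we have $\Omega(t)\le1+C\sqrt{1-q}$, and $\omega=\arccos q+o(1)$. Lemma 2(b) and property 3 therefore give $\mathbb E\langle\sum_\tau\pi_\tau^s\rangle\le C$ for $s=r$ and $s=\frac12$. By symmetry $\mathbb E\pi_\tau^r$ does not depend on $\tau$. Hence

$$\mathbb E(W_{\rm s}-W_{\rm h})\le C(\eta+K^{-1/2}).\tag{20}$$

Let $\Pi=\langle\sum_{\tau\text{ correct}}\pi_\tau\rangle$. We claim that

$$\mathbb P(\Pi\le e^{-s})\le C\min\big\{e^{-c\min(s,K)},\ Ke^{-c\min(s,N)/K^3}\big\}.\tag{21}$$

For the first bound, draw $L\le e^{c'K}$ Gibbs samples, with $c'$ small. By property 1 and Chernoff's bound, their hidden outputs pairwise differ in at least $cK$ places, except with probability $L^2e^{-cK}$. Multiplying the inputs of the $K$ units by independent signs preserves the law of the pattern. So (F4) gives $\mathbb E(1-\Pi)^L\le CL^{-c}$.

For the second bound, the output is correct as soon as all the units of the majority in property 2 vote correctly. Apply Lemma 2(c) to each of them with $s/K$ in place of $s$, and then Markov's inequality.

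If $r\le1$, then $W_{\rm h}\ge\Pi$. If $r>1$, Hölder's inequality gives $\Pi\le W_{\rm h}^{x}\langle\sum_\tau\pi_\tau^{1/2}\rangle^{1-x}$ with $x=1/(2r-1)$. By (21), the variable $T=\min\{\log_+(1/W_{\rm h}),C_KN\}$ thus has a second moment bounded uniformly in $K$.

For every $s>0$, the change we are estimating is at most $e^s(W_{\rm s}-W_{\rm h})+(T-s)_+$. By (20) its mean is at most $Ce^s(\eta+K^{-1/2})+C/s$, which proves the claim of Step 3.

Sum over the patterns and apply Lemma 3. The clipped free energies with hard and soft constraints are then close w.h.p., both for $\nu$ and, taking $r=1$, for $\lambda$. Choose $\eta$, then $\theta$, then $K$, and use (19). This proves the first assertion for $r>0$.

*Step 4: the case $r=0$.* The lower bound follows from $F(0)\ge2F(r)-F(2r)$ and (15), with $r$ small.

For the upper bound we replace cells by vertices. A cell that misses $\mathbb R^{n-1}$ is a cone over a bounded polytope in $\{w_n=\pm1\}$. It is determined by its lowest vertex for a generic linear height. The other cells correspond to those of the restriction to $\mathbb R^{n-1}$, and we iterate. The cells thus inject into the points $\pm w_I$, $|I|<n$, where $w_I$ is a unit vector of $\mathbb R^{|I|+1}$ orthogonal to the patterns in $I$. A cell and its point have the same labels outside $I$.

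Let $\nu_\ell$ be $(ea)^{-n}$ times the counting measure of these points. Its total mass is at most $2$. Given the patterns in a set $J$, the line of $w_I$ is uniform in a subspace of dimension $|I\setminus J|+1$. Suppose $|J|\le jn$ and put $x=1/(a\sin\theta)\le1$. The conditional mean number of points in a cap is then at most

$$\sum_{|I|<n}(\sin\theta)^{|I\setminus J|}\le x^{-n}(1+x)^{jn}(1+x\sin\theta)^P\le(ea\sin\theta)^ne^{jnx}.$$

Hence $\mathbb E\,\nu_\ell(\mathrm{cap})^j\le(e^{jnx}\sin^n\theta)^j$. Take $j$ large, then $a$ large. A union bound over a net gives the upper bound in (17).

The labels indexed by the sets $I$ of the $K$ units number at most $N$. They affect $\mathcal H$ by at most $C_\eta N/\sqrt K$. The remaining inputs are independent of the vertices, so (18) still applies, and the exceptional pairs have mean mass at most $2^Ke^{-LN}$. Step 2 now gives $Z(0)\le(ea)^Ne^{C\epsilon N}\int e^{\mathcal H}d\lambda$ w.h.p. Step 3 with $r=1$ finishes the case $r=0$.

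Equations (3) follow from the first assertion, used with $B+1$ at $r=0$ and at two values of $r$ on either side of $1$, together with (15) and convexity.

Finally, take $r=B=1$. Properties 1 and 2, with $K$ in place of $a$, hold for any number of patterns up to $N$, and so does (21). Each pattern therefore lowers $\mathbb E\max\{\log V_G,-N\}$ by at most an absolute constant. Lemma 3 gives the existence of $\alpha_0$. ∎

Three limitations should be kept in mind. At small $K$ we prove that the condition $\Delta\le0$ is sufficient, but not that it is necessary. We do not evaluate $V_G$ for the committee machine, so Theorem 3 neither uses nor confirms the value $\frac{16}\pi\sqrt{\log K}$ proposed in [1]. Lastly, the proofs rely on Gaussian patterns, and they do not address the generalization results of [1].

---

[1] R. Monasson and R. Zecchina, Phys. Rev. Lett. **75**, 2432 (1995); cond-mat/9501082.

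[2] E. Gardner, J. Phys. A **21**, 257 (1988).

[3] R. Monasson and D. O'Kane, Europhys. Lett. **27**, 85 (1994).

[4] R. Monasson and R. Zecchina, cond-mat/9601122.

[5] A. Engel and M. Weigt, cond-mat/9512176; M. Weigt and A. Engel, cond-mat/9608092.

[6] G. J. Mitchison and R. M. Durbin, Biol. Cybern. **60**, 345 (1989).

[7] M. Stojnic, arXiv:2312.08244 and arXiv:2312.08257.

[8] M. Shcherbina and B. Tirozzi, Commun. Math. Phys. **234**, 383 (2003).

[9] M. Talagrand, *Mean Field Models for Spin Glasses* (Springer, 2011).

[10] OpenAI, *The free energy of the spherical random perceptron*, preprint (2026); H.-B. Chen and J.-C. Mourrat, arXiv:2611.20870.

[11] E. Barkai, D. Hansel and I. Kanter, Phys. Rev. Lett. **65**, 2312 (1990); M. Opper, Phys. Rev. Lett. **72**, 2113 (1994).

[12] M. Aizenman, R. Sims and S. L. Starr, Phys. Rev. B **68**, 214403 (2003).

[13] A. Coja-Oghlan, F. Krzakala, W. Perkins and L. Zdeborová, Adv. Math. **333**, 694 (2018).

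[14] R. Eldan, Geom. Funct. Anal. **23**, 532 (2013).

[15] T. M. Cover, IEEE Trans. Electron. Comput. **14**, 326 (1965).

[16] H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976).

[17] M. Cule and R. Samworth, Electron. J. Stat. **4**, 254 (2010).

[18] M. Ledoux and M. Talagrand, *Probability in Banach Spaces* (Springer, 1991), Chaps. 3 and 4.

[19] D. A. Freedman, Ann. Probab. **3**, 100 (1975).

[20] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth, J. ACM **36**, 929 (1989).

[21] P. Diaconis and D. Freedman, Ann. Statist. **12**, 793 (1984).

[22] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators* (Springer, 2014), Chap. 5.
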